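# A Short Proof of the Regret Bound for Exploration Enhanced Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration enhanced expected improvement (E³I) is a Bayesian optimization method that measures improvement against the maxima of Thompson samples. Berk et al. state that, with a fixed stopping threshold $\kappa$, its cumulative regret satisfies $R_T\lesssim\sqrt{T\beta_T\gamma_T}$. One step of their proof is known to be invalid. We prove the theorem by bounding the sum of the acquisition values, using only the distribution of a Thompson sample at a single point and a determinant identity. For the squared exponential kernel we obtain $\mathcal O(\sqrt{T(\log T)^{d+1}})$, which implies the stated rate. We also show that the factor $1/\kappa$ in our bound is necessary up to logarithms.

## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by fitting a Gaussian process to past evaluations and maximizing an *acquisition function*. *Expected improvement* (EI) [5] scores a point by how far it is expected to exceed a reference value, the *incumbent*. To encourage exploration, Berk et al. [1] average EI over incumbents obtained by maximizing Thompson samples. Their main result [1, Theorem 3] bounds the regret of this method, E³I, when it is stopped once the acquisition value falls below a constant $\kappa$.

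Their proof combines a uniform confidence bound from [8], a comparison of true and expected improvement, and two lemmas of Nguyen et al. [6]. Its Equation (8) bounds the accumulated posterior uncertainty *at the optimum* by the information gain, which controls only the uncertainty at the queried points. Takeno et al. [10] identify this step as incorrect. We know of no earlier valid proof of the theorem.

Our proof needs no confidence bound and no estimate at the optimum. Each evaluation has regret at most $2\|f\|_k$ and acquisition value at least $\kappa$, so it is enough to sum the acquisition values. Each of these is the posterior standard deviation at the queried point times a factor with Gaussian tails. One application of the Cauchy–Schwarz inequality finishes the argument.

Section 2 fixes the setting. Section 3 gives the proof and then treats the random-feature approximation of Thompson sampling. Section 4 shows that the dependence on $\kappa$ is nearly optimal. In particular, the explicit inequality at the end of the proof in [1], which is logarithmic in $1/\kappa$, is false.

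## 2 Bayesian Optimization and Expected Improvement

We first recall the problem, the model and the acquisition function.

### 2.1 Bayesian Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)=1$. The objective $f$ is a fixed element of the reproducing kernel Hilbert space of $k$, with maximizer $x^*$ and norm $B=\|f\|_k$. Round $t$ queries $x_t$ and observes $y_t=f(x_t)+\epsilon_t$. A finite initial data set is allowed. Since $|f(x)|=|\langle f,k(\cdot,x)\rangle_k|\le B$, the regret of a round satisfies

$$f(x^*)-f(x_t)\le 2B. \tag{1}$$

### 2.2 Gaussian Process

Let $\sigma^2>0$ be the noise variance of the model. For the data available after round $t$, write $\mathbf K$ for the kernel matrix, $\mathbf y$ for the observations and $\mathbf k(x)$ for the kernel values between $x$ and the data points. The posterior mean and variance are

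$$\mu_t(x)=\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y,\qquad \sigma_t^2(x)=1-\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(x). \tag{2}$$

Both are continuous, and $0<\sigma_t(x)\le1$. We set

$$s_t=\sigma_{t-1}(x_t),\qquad C_1=\frac{2}{\ln(1+\sigma^{-2})}.$$

The *maximum information gain* $\gamma_T$ is the largest value of $\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K)$ over sequences of $T$ points. For the squared exponential kernel, $\gamma_T=\mathcal O((\log T)^{d+1})$ [8, Theorem 5].

### 2.3 Acquisition Functions

Throughout, $Z$ and $Z'$ are independent standard normal variables, $\phi$ is their density, and $z_+=\max(z,0)$. The function

$$\tau(z)=\mathbb E(z+Z)_+=z\,\mathbb P(Z\le z)+\phi(z)$$

is increasing and satisfies $z_+\le\tau(z)\le z_++1$. At a point with posterior mean $\mu$ and standard deviation $s$, the expected improvement over an incumbent $g$ is $s\,\tau((\mu-g)/s)$.

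## 3 The E³I Method

In this section we define the method and prove its regret bound.

### 3.1 Thompson Sampling

Let $\mathcal F_{t-1}$ be the history before round $t$. Given this history, the method draws $M$ independent sample paths $g_{t,1},\dots,g_{t,M}$ from the posterior and computes $g^*_{t,m}=\max_x g_{t,m}(x)$. As in [1], these maxima are assumed to exist, which they do for the squared exponential kernel. We use only that, given $\mathcal F_{t-1}$,

$$g_{t,m}(x)\sim\mathcal N\big(\mu_{t-1}(x),\sigma^2_{t-1}(x)\big)\quad\text{for each }x. \tag{3}$$

The implementation in [1] substitutes a random-feature formula for these paths. Section 3.4 covers that version.

### 3.2 Exploration Enhanced Expected Improvement (E³I)

The query $x_t$ maximizes

$$\alpha_t(x)=\frac{\sigma_{t-1}(x)}{M}\sum_{m=1}^M\tau\!\left(\frac{\mu_{t-1}(x)-g^*_{t,m}}{\sigma_{t-1}(x)}\right). \tag{4}$$

The stopping rule, which [1] adopts from [6], ends the run at the first round with $\alpha_t(x_t)<\kappa$. Let $N\le\infty$ be the number of rounds before that one. The cumulative regret with a budget of $T$ iterations is

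$$R_T=\sum_{t=1}^{\min(T,N)}\big(f(x^*)-f(x_t)\big).$$

Also evaluating the point that triggers the stop would add at most $2B$. For the analysis we let the iteration continue past $N$, so that $x_t$ and $\alpha_t$ are defined for every $t$.

### 3.3 Convergence

Regret bounds for EI are known in several other settings. Bull [2] treats noiseless observations. Wang and de Freitas [13] allow noise, using the best posterior mean as incumbent and a rescaled variance. For objectives drawn from the prior, Wang et al. [12] analyze three standard incumbents, and Takeno et al. [10] analyze (4) with $M=1$. In the same Bayesian setting, Xie et al. [15] bound the stopping time of EI from the fact that its value exceeds the threshold in every round before the stop. We use that fact in the same way.

Our first lemma is due to Srinivas et al. [8]. We include its proof.

**Lemma 1.** *For any sequence of queries, $\sum_{t=1}^Ts_t^2\le C_1\gamma_T$.*

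*Proof.* Discarding the initial data only increases posterior variances, so assume there are none. Taking Schur complements one point at a time gives $\det(\mathbf I+\sigma^{-2}\mathbf K)=\prod_{t\le T}(1+\sigma^{-2}s_t^2)$. Since $s_t^2\in[0,1]$, concavity of the logarithm gives $s_t^2\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}s_t^2)$. Now sum over $t$. □

The second lemma controls the ratio $A_t=\alpha_t(x_t)/s_t$. Because $x_t$ depends on the samples, (3) does not apply at $x_t$. We pass instead to a point determined by the history. This is the device behind the equivalence of probability of improvement and confidence-bound rules [14]. Takeno et al. [9, 10] combine the opposite tail of the same standardized gap with the Cauchy–Schwarz inequality to bound Bayesian regret.

**Lemma 2.** *For every $t$ and $M$, $\ \mathbb E\big[e^{A_t^2/8}\mid\mathcal F_{t-1}\big]\le\sqrt2$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and put $z_m=(\mu_{t-1}(x_t)-g^*_{t,m})/s_t$. Fix $c\in\mathbb R$, and let $u$ maximize $\mu_{t-1}-c\,\sigma_{t-1}$. If $z_m>c$, then

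$$g_{t,m}(u)\le g^*_{t,m}<\mu_{t-1}(x_t)-c\,\sigma_{t-1}(x_t)\le\mu_{t-1}(u)-c\,\sigma_{t-1}(u).$$

The point $u$ does not depend on the samples, so (3) gives $\mathbb P(z_m>c)\le\mathbb P(Z'>c)$. Thus $z_m$ is stochastically dominated by $Z'$.

We have $A_t=\frac1M\sum_m\mathbb E_Z(z_m+Z)_+$, with $Z$ independent of the samples. Jensen's inequality, followed by this domination, gives

$$\mathbb E\,e^{A_t^2/8}\le\frac1M\sum_{m=1}^M\mathbb E\,e^{(z_m+Z)_+^2/8}\le\mathbb E\,e^{(Z'+Z)^2/8}=\mathbb E\,e^{Z^2/4}=\sqrt2.\qquad\square$$

The main theorem follows.

**Theorem 3.** *Let $\kappa>0$, $\delta\in(0,1)$, $M\ge1$ and $\beta_T=2B^2+300\gamma_T\ln^3(T/\delta)$. With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le\frac{2B}{\kappa}\sqrt{C_1\gamma_T\Big(3T+8\ln\frac1\delta\Big)}\le\frac{\sqrt{C_1\big(6+\frac{16}{T}\ln\frac1\delta\big)}}{\kappa}\,\sqrt{T\beta_T\gamma_T}. \tag{5}$$

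*Hence $R_T\lesssim\sqrt{T\beta_T\gamma_T}$. For the squared exponential kernel, $R_T=\mathcal O(\sqrt{T(\log T)^{d+1}})$, and in particular $R_T=\mathcal O(\sqrt{T(\log T)^{d+4}})$.*

*Proof.* By Lemma 2, $2^{-T/2}\exp\big(\frac18\sum_{t\le T}A_t^2\big)$ is a nonnegative supermartingale starting at $1$. Such a process ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality; for a single $T$, Markov's inequality suffices). As $4\ln2<3$, outside this event we have $\sum_{t\le T}A_t^2\le3T+8\ln(1/\delta)$ for all $T$.

The stopping rule, the Cauchy–Schwarz inequality and Lemma 1 then give

$$\kappa\min(T,N)\le\sum_{t=1}^T\alpha_t(x_t)=\sum_{t=1}^TA_ts_t\le\sqrt{\Big(3T+8\ln\frac1\delta\Big)C_1\gamma_T}. \tag{6}$$

By (1), $R_T\le2B\min(T,N)$. This proves the first inequality in (5), and with it the rates. The second follows from $4B^2\le2\beta_T$. □

The proof makes no assumption on the noise distribution. For $T\ge\ln(1/\delta)$, the coefficient of $\sqrt{T\beta_T\gamma_T}$ is at most $5\sqrt{C_1}/\kappa$, whatever $f$, $M$, $d$ and $k$ are.

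Inequality (6) also shows why the theorem is true: when $\gamma_T=o(T)$, a fixed threshold forces the run to end after a bounded number of rounds. The theorem does not guarantee that a nearly optimal point has been found by then, as Section 4 illustrates.

### 3.4 Random Features

Algorithm 1 of [1] approximates each Thompson sample by ridge regression on random Fourier features [7]. In kernel form, $g_{t,m}$ is the mean in (2) with $k$ replaced by

$$\hat k(x,x')=\frac1V\sum_{j=1}^V\cos\big(w_j^\top(x-x')\big).$$

Here $k$ is the squared exponential kernel. Each sample uses fresh independent centered Gaussian frequencies $w_j$, normalized so that $\mathbb E\hat k=k$. We allow either noise model appearing in [1]: a martingale difference sequence bounded by $\sigma$, or independent $\mathcal N(0,\sigma^2)$ variables.

**Theorem 4.** *For these samples, and any $M,V\ge1$, there is a constant $c$ independent of $T$ such that, with probability at least $1-\delta$, for all $T$,*

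$$R_T\le cB\sqrt{C_1T\gamma_T}\lesssim\sqrt{T\beta_T\gamma_T}.$$

*For sufficiently large $V$, the regime intended in [1], one can take $c=4/\kappa$.*

*Proof for large $V$.* Fix $n$ with $\kappa^2n>4C_1\gamma_n$, and consider the first $n$ rounds. Each value of $\hat k$ is unbiased with variance at most $1/V$. For bounded $\mathbf y$, the mean in (2) is uniformly Lipschitz in the kernel values, because these lie in $[-1,1]$ and the inverse has norm at most $\sigma^{-2}$. Moreover, $\mathbf y$ is bounded in probability, uniformly in $V$.

Apply Chebyshev's inequality to the kernel values at the data points and at a maximizer of $\mu_{t-1}$. For large $V$, with probability at least $1-\delta$,

$$g^*_{t,m}\ge\max_x\mu_{t-1}(x)-\kappa/2\qquad\text{for all }t\le n,\ m\le M.$$

Then $\alpha_t(x_t)\le\kappa/2+s_t$, so $s_t\ge\kappa/2$ for $t\le\min(n,N)$. Lemma 1 and the choice of $n$ force $N<n$. Therefore $\frac\kappa2\min(T,N)\le\sum_{t\le T}s_t\le\sqrt{C_1T\gamma_T}$, and (1) finishes the proof. □

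Appendix A treats arbitrary $V$, where the features need not approximate the kernel at all. The constant obtained there depends on the problem instance and is not explicit.

## 4 Sensitivity to the Stopping Threshold

The proof in [1] ends with the inequality

$$R_T\le\sqrt{C_1T\gamma_T}\Big[\sqrt{3(\beta_T+1+C)}+\sqrt{\beta_T}\Big],\qquad C=\ln\frac1{2\pi\kappa^2}. \tag{7}$$

This depends on $\kappa$ much more mildly than (5). We show that it fails, adapting the two-point example that Takeno and Iwazaki [11] give for Thompson sampling in the Bayesian setting.

Let $\mathcal X=\{u,v\}$, with the points placed so that the squared exponential kernel has $k(u,v)=1/2$. Take $\sigma=1$, independent uniform $\pm1$ noise, and one initial observation at $u$. Given $T$, set

$$L=\sqrt{6\ln T},\qquad a=12L+1,\qquad f=2a\,k(\cdot,v).$$

Then $f(u)=a$ and $f(v)=B=2a$.

**Proposition 5.** *Suppose that either (i) $1\le M\le T$ and $\kappa=T^{-4}$, or (ii) $M=T$ and $\kappa=1/(11\sqrt T)$. For both kinds of samples, $R_T=aT$ with probability tending to $1$ as $T\to\infty$.*

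*Proof.* We show by induction that each round $t\le T$ queries $u$ and does not stop. If this held in the earlier rounds, there are $t$ observations at $u$, each at least $12L$. By (2),

$$\mu_{t-1}(u)\ge6L,\qquad\mu_{t-1}(v)=\tfrac12\mu_{t-1}(u)\le\mu_{t-1}(u)-3L,\qquad\sigma_{t-1}(u)=(t+1)^{-1/2}.$$

Consider posterior samples first. With probability at least $1-4MTe^{-L^2/2}\ge1-4/T$, all $2MT$ sampled values lie within $L$ standard deviations of their means. On this event $g^*_{t,m}=g_{t,m}(u)\ge\mu_{t-1}(v)+2L$. Since $\tau(-L)\ge\mathbb P(L+1\le Z\le L+2)\ge\phi(L+2)$, we get

$$\alpha_t(v)\le\tau(-2L)\le\phi(2L)\le T^{-12},\qquad\alpha_t(u)\ge\frac{\phi(L+2)}{\sqrt{T+1}}=T^{-7/2-o(1)}.$$

Thus $\alpha_t(v)<\kappa\le\alpha_t(u)$ in case (i), for large $T$.

In case (ii), Hoeffding's inequality shows that, outside a further event of probability at most $Te^{-T/8}$, at least a quarter of the samples in every round satisfy $g_{t,m}(u)\le\mu_{t-1}(u)$. Then $\alpha_t(u)\ge\tau(0)/(4\sqrt{T+1})\ge\kappa$ for large $T$.

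For random features, $g_{t,m}(x)=\hat k(x,u)\mu_{t-1}(u)$, so $g^*_{t,m}=\mu_{t-1}(u)$. In both cases, $\alpha_t(u)=\tau(0)/\sqrt{t+1}\ge\kappa>\tau(-3L)\ge\alpha_t(v)$ for large $T$. □

Kernel matrices on two points have rank at most two, so $\gamma_T\le\ln(1+T)$. For fixed $\delta$ it follows that $\beta_T=\mathcal O(\log^4T)$, and the right side of (7) is $\mathcal O(\sqrt T\log^{5/2}T)$. Case (i) therefore refutes (7) for every fixed $M$.

In case (ii), the ratio $R_T/\sqrt{T\beta_T\gamma_T}$ is at least of order $\kappa^{-1}/\log^2(1/\kappa)$. Among coefficients that are uniform in $f$ and $M$, the one in (5) thus has the optimal dependence on $\kappa$ up to logarithms.

## 5 Conclusion

The regret bound for E³I follows from the stopping rule, the information gain and a one-point Gaussian comparison. Its implied constant grows like $1/\kappa$, and this growth is unavoidable up to logarithms. Our results do not address the different question of whether E³I has sublinear regret on a fixed objective when it is never stopped.

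## Appendix A: An Arbitrary Number of Features

We complete the proof of Theorem 4. It suffices to show that $N<\infty$ almost surely. Indeed, choose $n_\delta$ with $\mathbb P(N\le n_\delta)\ge1-\delta$. On that event $R_T\le2B\sqrt{n_\delta T}$, and $C_1\gamma_T\ge C_1\gamma_1=1$, so $c=2\sqrt{n_\delta}$ works.

Count the initial observations as the first rounds. Let $\bar y_n$ be the average of the first $n$ observations, and put $\mu_n^+=\max_x\mu_n(x)$ and $Y=B+2\sigma$. Under either noise model, almost surely $\|\mathbf y\|\le Y\sqrt n$ for all large $n$.

**Step 1: $s_t\to0$.** We use a counting argument as in [3]. If $n$ rounds have $s_t\ge\eta>0$, discard all other observations. This only increases the variances, so Lemma 1 gives $n\eta^2\le C_1\gamma_n$. Hence $n$ is bounded.

**Step 2: $\frac1n\sum_{t\le n}(y_t-\mu_{t-1}(x_t))\to0$ almost surely.** This is a standard ridge regression calculation; compare [16]. Put $e_t=f(x_t)-\mu_{t-1}(x_t)$ and $\mathbf b=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y$, and let $Q=\mathbf b^\top\mathbf y=\mathbf b^\top\mathbf K\mathbf b+\sigma^2\|\mathbf b\|^2$. By the reproducing property and the Cauchy–Schwarz inequality,

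$$Q\le B\sqrt{\mathbf b^\top\mathbf K\mathbf b}+\|\boldsymbol\epsilon\|\,\|\mathbf b\|\le\sqrt{B^2+\sigma^{-2}\|\boldsymbol\epsilon\|^2}\,\sqrt Q.$$

Expanding $Q$ by successive Schur complements, we obtain

$$\sum_{t\le n}\frac{(e_t+\epsilon_t)^2}{\sigma^2+s_t^2}=Q\le B^2+\sum_{t\le n}\frac{\epsilon_t^2}{\sigma^2}.$$

Given the past and $x_t$, the noise $\epsilon_t$ has mean zero and second moment at most $\sigma^2$. Taking expectations gives

$$\mathbb E\sum_{t\le n}\frac{e_t^2}{\sigma^2+s_t^2}\le B^2+\mathbb E\sum_{t\le n}\frac{s_t^2}{\sigma^2+s_t^2}\le B^2+\frac{C_1\gamma_n}{\sigma^2}.$$

The expectations of $\frac1n\sum_{t\le n}e_t^2$ are therefore summable over $n=2^j$. These averages tend to zero almost surely along that subsequence, and hence along all $n$, since the terms are nonnegative. The strong law for martingale differences with bounded variance gives $\frac1n\sum_{t\le n}\epsilon_t\to0$, which proves the claim.

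**Step 3: nearly constant features give high incumbents.** Put $\rho=\kappa/(8Y)$. Call a round *flat* if all $M$ of its random kernels are at least $1-\rho$ on $\mathcal X\times\mathcal X$. This happens whenever all the frequencies are small enough. Each round is therefore flat with a fixed probability $p>0$, independently of the past.

Suppose round $n+1$ is flat. For one of its samples, let $\hat{\mathbf K}$ be the kernel matrix and $\hat{\mathbf b}=(\hat{\mathbf K}+\sigma^2\mathbf I)^{-1}\mathbf y$. The values of the sample at the data points are $\hat{\mathbf K}\hat{\mathbf b}=\mathbf y-\sigma^2\hat{\mathbf b}$, and its maximum is at least their average. Both $\hat{\mathbf K}\hat{\mathbf b}$ and $\sigma^2\hat{\mathbf b}$ have norm at most $\|\mathbf y\|$. The all-ones vector satisfies $\mathbf 1=\hat{\mathbf K}\mathbf 1/n+\mathbf r$ with $\|\mathbf r\|\le\rho\sqrt n$. For large $n$, it follows that

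$$\bar y_n-g^*_{n+1,m}\le\frac{\sigma^2}{n}\mathbf 1^\top\hat{\mathbf b}\le\Big(\frac{\sigma^2}n+\rho\Big)\frac{\|\mathbf y\|}{\sqrt n}\le\frac\kappa4. \tag{8}$$

**Step 4: the run stops.** Put $h_t(z)=\frac1M\sum_m(z-g^*_{t,m})_+$. Since $x_t$ maximizes $\alpha_t$ and $z_+\le\tau(z)\le z_++1$,

$$h_t(\mu^+_{t-1})\le\alpha_t(x_t)\le h_t(\mu_{t-1}(x_t))+s_t. \tag{9}$$

Work on the event $N=\infty$, ignoring null sets. For large $t$, Step 1 and (9) give $h_t(\mu_{t-1}(x_t))\ge\kappa-s_t>0$. Hence $h_t$ has slope at least $1/M$ to the right of $\mu_{t-1}(x_t)$, and (9) yields

$$0\le\mu^+_{t-1}-\mu_{t-1}(x_t)\le Ms_t\to0.$$

By Step 2, $\bar y_n-\frac1n\sum_{t\le n}\mu^+_{t-1}\to0$. Thus $\liminf\mu_n^+\le\liminf\bar y_n$, and the right side is finite. It follows that $\mu_n^+\le\bar y_n+\kappa/4$ for infinitely many $n$.

Whether this holds for a given $n$ is determined before round $n+1$. Lévy's conditional Borel–Cantelli lemma [4, Chapter 4] states that, almost surely, adapted events occur infinitely often whenever their conditional probabilities have infinite sum. So round $n+1$ is flat for infinitely many of these $n$.

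For all large such $n$, (8) shows that every incumbent is at least $\mu_n^+-\kappa/2$. Then (9) gives $\alpha_{n+1}(x_{n+1})\le\kappa/2+s_{n+1}<\kappa$, contradicting $N=\infty$. □
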